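# A Short Proof of the Regret Bound for Pseudo-Data Injection in CLO Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear optimization (CLO) with bandit feedback, historical data may leave some directions of the action space unexplored. Soucar and Edmonds fill these directions with pseudo-data, and bound the regret of the resulting policy in terms of an estimation error and a pseudo-data bias. We give a short, self-contained proof of their bound from two quadratic inequalities. The proof inverts no matrix and never estimates the probability of a wrong decision. It keeps the original constant and also gives a better exponent. The printed theorem needs a correction: its exponent is half the one its proof produces, which makes it false when costs are large. We prove the corrected bound at every scale, and the printed bound whenever the error or the cost vector has norm at most one.

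## 1 Introduction

Contextual linear optimization (CLO) concerns a decision maker who sees a context $X$, picks an action $z$ from a finite set $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$ for a random cost vector $Y$. Let $B>0$ satisfy $\|z\|_2\le B$ on $\mathcal Z$, and let $f_0(x)=\mathbb E[Y\mid X=x]$. A policy $\pi$ is *induced* by a function $f$ if $\pi(x)\in\arg\min_{z\in\mathcal Z}f(x)^\top z$, with ties broken measurably. If $\pi_0$ is induced by $f_0$, the regret of $\pi$ is

$$\operatorname{Reg}(\pi)=\mathbb E\big[f_0(X)^\top(\pi(X)-\pi_0(X))\big].$$

Under *bandit feedback* [3], a historical record $(X,Z,C)\sim P$ contains the context, the chosen action $Z\in\mathcal Z$, and only the total cost $C=Z^\top Y$. Such records cannot identify $f_0$ in directions that were never tried. Soucar and Edmonds [6] therefore add synthetic records from a prior distribution $Q$. This paper concerns their main result, which bounds the regret of the policy learned from the combined data.

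### 1.1 Background: pseudo-data injection & its regret bound

Take $n$ records from $P$ and $m$ records from $Q$. Actions drawn from $Q$ may lie anywhere in $\mathbb R^d$. Put

$$\eta=\frac{m}{n+m},\qquad \tilde P=(1-\eta)P+\eta Q,\qquad \tilde\Sigma(x)=\mathbb E_{\tilde P}[ZZ^\top\mid X=x],$$

and let $\lambda$ be the essential infimum over $x$ of the smallest positive eigenvalue of $\tilde\Sigma(x)$. Let $\tilde f$ be a least squares fit to the combined data over a class $\mathcal F^N$, and let $\tilde\pi$ be its induced policy. Let $\tilde f^*$ minimize the population loss

$$L(f)=\mathbb E_{\tilde P}\big[(C-Z^\top f(X))^2\big]$$

over the same class. For a function $h$ of the context, write $\|h\|_{L^2}=\mathbb E_P[\|h(X)\|_2^2]^{1/2}$. The estimation error is controlled by hypothesis: with probability at least $1-\delta$,

$$\|\tilde f-\tilde f^*\|_{L^2}^2\le \operatorname{Rate}_{\mathcal F^N}(n,m,\delta).\tag{1}$$

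Define the total error

$$\varepsilon=\operatorname{Rate}_{\mathcal F^N}(n,m,\delta)^{1/2}+\frac{\eta}{\lambda}\,\mathbb E_Q\big[\|Z(C-Z^\top f_0(X))\|_2^2\big]^{1/2}.$$

Throughout, $\lambda>0$ and $L(f_0)<\infty$, so that these quantities make sense. With the margin constants $C_\gamma,\alpha$ of assumption 2.2 below, and with $0^0=1$, set

$$K=(1+\alpha)\left(\frac{C_\gamma(2B)^\alpha}{\alpha^\alpha}\right)^{\frac1{\alpha+1}},\qquad \beta=\frac{3\alpha+2}{4(\alpha+1)}.$$

The conclusion printed in [6, theorem 3.2] is that, with probability at least $1-\delta$,

$$\operatorname{Reg}(\tilde\pi)\le 2BK^{1/2}\varepsilon^{\beta}.\tag{2}$$

The only earlier proof we know is the one in [6, appendix A.3]. Its first half bounds regret through the probability that $\tilde\pi\ne\pi_0$. It controls that probability by a union bound, Markov's inequality, an optimized threshold and Jensen's inequality. Its second half solves the normal equations at each context with a pseudo-inverse and estimates the solution. Neither the probability nor the solution appears in the conclusion, so we ask: **can the bound be proved without them?**

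It can. In section 2 we state the assumptions and correct the exponent in (2). In section 3 we state the theorem and compare the two arguments. Complete proofs are in appendix A and use no result from the cited papers.

### 1.2 Background: margin conditions & plug-in policies

Audibert and Tsybakov [1, section 5] bound the excess risk of a plug-in classifier by its regression error under a margin condition. Qian and Murphy [5, theorem 3.1] obtain the exponent $2(\alpha+1)/(\alpha+2)$ on the $L^2$ error for treatment rules; see also [4, section 2.3]. Hu, Kallus and Mao [2] use margin conditions to prove fast rates in CLO.

The closest earlier argument is that of Qian and Murphy [5, appendix A.1]. Their theorem requires a positive lower bound on the propensity of every action, so it does not apply here. However, our third step is their inequality $u\le u^2/t+t/4$, used at a different threshold that recovers the constant $K$. Our first step is the textbook energy estimate for a quadratic minimization problem, in which the optimality condition is tested against the error itself. Neither device is new, and neither is the improved exponent. Our contribution is to show that these two inequalities give the whole pseudo-data bound, with its constant.

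## 2 Assumptions & the form of the bound

**Assumption 2.1** (Ignorability, coverage & fit)**.** *The context marginals agree, $P_X=Q_X$, and the following hold.*

1. *(Ignorability)* $\mathbb E_P[C\mid Z,X]=Z^\top f_0(X)$.
2. *(Coverage)* $\operatorname{span}(\mathcal Z)\subseteq\operatorname{range}\tilde\Sigma(X)$ *almost surely.*
3. *(Fit)* $\tilde f^*$ *minimizes $L$ on the line segment joining $f_0$ to $\tilde f^*$.*

**Assumption 2.2** (Margin)**.** *Let $\gamma(x)=\min_{z\in\mathcal Z\setminus\{\pi_0(x)\}}f_0(x)^\top(z-\pi_0(x))$. There are $C_\gamma>0$ and $\alpha\ge0$ such that $\operatorname{Prob}_P(\gamma(X)\le t)\le C_\gamma t^\alpha$ for all $t>0$.*

These assumptions ask for no more than the proof in [6] uses. Two of them deserve comment.

*Coverage.* The proof in [6] takes $\tilde\Sigma(x)$ to be invertible on the span of the action support of $\tilde P$, and takes that span to contain $\mathcal Z$. This implies item 2. When the pseudo-actions lie in $\operatorname{span}(\mathcal Z)$, item 2 is equivalent to the usual condition that $z^\top\tilde\Sigma(X)z>0$ for all nonzero $z\in\operatorname{span}(\mathcal Z)$.

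*Fit.* The statement in [6] places no condition on $\mathcal F^N$. Its proof sets the gradient of the conditional loss to zero at every context, which treats $\tilde f^*$ as a minimizer of $L$ over all measurable functions. This implies item 3. Item 3 also holds for every convex class containing $f_0$, such as a correctly specified linear model, where the pointwise normal equations can fail.

The exponent in (2) comes from a slip in substitution. Equation (8) of [6] raises the *mean squared* error to the power $\beta$. The proof then inserts $\varepsilon$, which bounds the *root* mean squared error. Inserting $\varepsilon^2$ gives what that argument actually establishes:

$$\operatorname{Reg}(\tilde\pi)\le 2BK^{1/2}\varepsilon^{2\beta}.\tag{3}$$

None of these three points can be avoided by a different proof.

**Proposition 2.3** (Counterexamples)**.**

1. *For every $\alpha\ge0$, inequality (2) can fail under (1) and assumptions 2.1 and 2.2, even when $\mathcal F^N$ is unrestricted.*
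2. *If the fit condition is dropped, regret can be positive while $\varepsilon=0$.*
3. *The same can happen if pseudo-actions leave $\operatorname{span}(\mathcal Z)$ and coverage is weakened to positivity of $z^\top\tilde\Sigma(X)z$ for nonzero $z\in\operatorname{span}(\mathcal Z)$.*

## 3 Regret after pseudo-data injection

**Theorem 3.1.** *Suppose assumptions 2.1 and 2.2 hold. On the event (1), and hence with probability at least $1-\delta$, the bound (3) holds, and so does*

$$\operatorname{Reg}(\tilde\pi)\le 2B\,(K\varepsilon^2)^{\frac{\alpha+1}{\alpha+2}}.\tag{4}$$

*If $\varepsilon\le1$ or $\|f_0\|_{L^2}\le1$, then the printed bound (2) holds on the same event.*

Theorem 3.1 recovers the full conclusion of the argument in [6], with the same constant and the same bias term. It also gives (2) exactly as printed, for every $\varepsilon$, under the normalization $\|Y\|_2\le1$ of the bandit CLO framework [3]. For $\alpha>0$, the bound (4) decays faster than either as $\varepsilon\to0$. For example, at $\alpha=1$ the powers of $\varepsilon$ in (2), (3) and (4) are $5/8$, $5/4$ and $4/3$.

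The proof is shorter because it works only with a norm of the bias and the first two moments of the regret at a context.

| Task | Proof in [6] | Proof in appendix A.1 |
|---|---|---|
| Bound the bias | Pointwise normal equations, pseudo-inverse formula, operator norm bound, conditional Jensen | One scalar derivative and Cauchy–Schwarz, display (5) |
| Pass from error to regret | Indicator of disagreement, Cauchy–Schwarz, union bound, Markov, threshold optimization, Jensen | The plug-in inequality (6) and the expectation of one parabola, display (7) |
| Handle unidentified directions | Project $f_0$ and select particular minimizers $\tilde f,\tilde f^*$ | One projection, valid for any minimizers |

Substituting a known comparison inequality such as those of [1, 5] into [6] would shorten only the second row.

**Remark 3.2** (Other forms of the bias)**.** Conditioning on $X$ before the last inequality of (5) lets us replace $\mathbb E_Q[\|Z(C-Z^\top f_0(X))\|_2^2]^{1/2}$ by the $L^2$ norm of $\mathbb E_Q[Z(C-Z^\top f_0(X))\mid X]$. This is the sharper bias term in [6, equation (9)], and it vanishes when $Q$ satisfies ignorability. The proof also applies unchanged if $f_0$ is replaced by its projection onto $\operatorname{span}(\mathcal Z)$, as is done in [6, appendix A.3].

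## 4 Discussion & limitations

The regret bound for pseudo-data injection follows from one optimality inequality for least squares and one pointwise inequality for a parabola. We note three limits of the result. First, we do not prove (2) at every scale of costs, because proposition 2.3 shows it is false in that generality. Bounds (3) and (4) have no such restriction. Second, as in [6], the estimation rate (1) is a hypothesis. Third, also as in [6, theorem 3.2], the policy is the one induced by the regression estimate. Policies trained on doubly robust scores need a separate analysis.

# Appendix

## A Proofs

### A.1 Proof of theorem 3.1

*Proof.* Fix a dataset satisfying (1). All expectations are over a fresh record.

Let $g(x)$ be the orthogonal projection of $\tilde f^*(x)-f_0(x)$ onto $V(x)=\operatorname{range}\tilde\Sigma(x)$. By coverage, $V(X)$ contains $\mathcal Z$. It also contains $Z$ almost surely under $\tilde P$, since $\mathbb E_{\tilde P}[(v^\top Z)^2\mid X=x]=0$ for every $v\perp V(x)$. So $g$ may replace $\tilde f^*-f_0$ in any inner product with $Z$ or with a feasible action.

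**Step 1: the bias.** Write $\xi=C-Z^\top f_0(X)$ and $G=Z^\top g(X)$. Both are square integrable under $\tilde P$, because $L(\tilde f^*)\le L(f_0)<\infty$. By the fit condition, the quadratic

$$L\big(f_0+t(\tilde f^*-f_0)\big)=\mathbb E_{\tilde P}[(\xi-tG)^2]$$

is minimized over $[0,1]$ at $t=1$. Its derivative there, $2\mathbb E_{\tilde P}[G^2-\xi G]$, is therefore at most zero. Hence

$$\lambda\|g\|_{L^2}^2\le\mathbb E_{\tilde P}[G^2]\le\mathbb E_{\tilde P}[\xi G]=\eta\,\mathbb E_Q[g(X)^\top Z\xi]\le\eta\,\|g\|_{L^2}\,\mathbb E_Q\big[\|Z\xi\|_2^2\big]^{1/2}.\tag{5}$$

The first inequality holds because $g(x)\in V(x)$, the equality is ignorability, and the last inequality is Cauchy–Schwarz. Both ends use $P_X=Q_X$. Thus $\|g\|_{L^2}$ is at most the second term of $\varepsilon$.

**Step 2: the regret at a context.** Put $r=f_0^\top(\tilde\pi-\pi_0)/(2B)\ge0$. Since $\tilde f^\top(\tilde\pi-\pi_0)\le0$ and $\|\tilde\pi-\pi_0\|_2\le2B$, at almost every context we have

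$$r\le\frac{(f_0-\tilde f)^\top(\tilde\pi-\pi_0)}{2B}=\frac{(\tilde f^*-\tilde f-g)^\top(\tilde\pi-\pi_0)}{2B}\le\|\tilde f^*-\tilde f-g\|_2.\tag{6}$$

Let $\rho=\mathbb E_P[r(X)]=\operatorname{Reg}(\tilde\pi)/(2B)$ and $\sigma=\|r\|_{L^2}$. Then (1), step 1 and the triangle inequality give $\rho\le\sigma\le\varepsilon$. If $\rho=0$ there is nothing to prove, so assume $\rho>0$.

**Step 3: the margin.** Put $\theta=\frac{2\alpha+1}{2\alpha+2}$ and $S=\theta\rho\,r(X)/\sigma^2$. The parabola $4S(1-S)$ never exceeds $1$, and it is positive only when $0<S<1$. In that case $\tilde\pi(X)\neq\pi_0(X)$, so $\gamma(X)\le2Br(X)<2B\sigma^2/(\theta\rho)$. Assumption 2.2 therefore gives

$$4\theta(1-\theta)\frac{\rho^2}{\sigma^2}=\mathbb E_P[4S(1-S)]\le C_\gamma\left(\frac{2B\sigma^2}{\theta\rho}\right)^{\alpha}.\tag{7}$$

Since $4\theta(1-\theta)=\frac{2\alpha+1}{(\alpha+1)^2}\ge\frac1{\alpha+1}$ and $\theta\ge\frac\alpha{\alpha+1}$, this rearranges to

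$$\rho^{\alpha+2}\le\frac{(\alpha+1)^{\alpha+1}}{\alpha^\alpha}\,C_\gamma(2B)^\alpha\sigma^{2\alpha+2}=(K\sigma^2)^{\alpha+1}.\tag{8}$$

As $\sigma\le\varepsilon$, this proves (4). Multiplying (8) by $\rho^\alpha\le\sigma^\alpha$ and taking the $(2\alpha+2)$-th root gives $\rho\le K^{1/2}\sigma^{2\beta}$, which proves (3). Finally, $r\le\|f_0\|_2$ pointwise, so either extra hypothesis gives $\sigma\le1$. Then $\sigma^{2\beta}\le\sigma^\beta\le\varepsilon^\beta$, which proves (2). $\square$

### A.2 Proof of proposition 2.3

*Proof.* In each example the context is constant, $n=m$, $B=1$, and $P$ and $Q$ are point masses. The empirical and population losses then coincide, so we take $\tilde f=\tilde f^*$ and $\operatorname{Rate}_{\mathcal F^N}=0$.

1. Let $\mathcal Z=\{-1,1\}$, $Y=a>0$ and $\mathcal F^N=\mathbb R$. Let $(Z,C)=(1,a)$ under $P$ and $(Z,C)=(1,-3a)$ under $Q$. Assumption 2.1 holds, with $\lambda=1$ and $\tilde f=-a$. We have $\operatorname{Reg}(\tilde\pi)=\varepsilon=\gamma=2a$, so assumption 2.2 holds with $C_\gamma=(2a)^{-\alpha}$. The right side of (2) is a constant depending only on $\alpha$ times $a^{(\alpha+2)/(4\alpha+4)}$. This exponent is at most $1/2$, so (2) fails for large $a$. For $\alpha=0$ and $a=8$, it reads $16\le8$.

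2. In the same example, take $Q=P$ and $\mathcal F^N=\{-a\}$. All assumptions except fit hold, $\varepsilon=0$, and $\operatorname{Reg}(\tilde\pi)=2a$.

3. Let $\mathcal Z=\{0,e_1\}\subset\mathbb R^2$, $Y=(1,-3)$ and $\mathcal F^N=\mathbb R^2$. Let $(Z,C)=(0,0)$ under $P$ and $(Z,C)=(e_1+e_2,-2)$ under $Q$. Then $e_1^\top\tilde\Sigma e_1=1/2$, $\lambda=1$ and $\varepsilon=0$. Ignorability and fit hold, and the margin condition holds with $C_\gamma=1$. The least squares solution of minimum norm is $(-1,-1)$. It selects $e_1$ and has regret $1$. $\square$
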